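# A Fourth-Moment Theory of the Onset of Kernel Alignment in Infinitely Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training is widely observed to align the neural tangent kernel (NTK) with the target. We show that in high dimension this requires no low-dimensional structure in the target. We study infinitely wide two-layer networks with Gaussian initialization and a ReLU or nondegenerate smooth activation, trained by gradient flow on the population square loss over the sphere $S^{d-1}$.

Fix a degree $k\ge1$ and let $d$ be large. Suppose the target is continuous and its lowest harmonic has degree $k$ and carries a fixed share of its norm. Then alignment initially rises by at least a factor $1+c$, with $c>0$ independent of $d$, at every feature learning rate above order $d^{-k/2}$. For learnable polynomial targets with a fixed share in their top degree $k$, small rates of that order also give a lower time-averaged loss than the frozen kernel. Both signs come from the inequality behind the fourth moment theorem for Gaussian chaos.

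For ReLU networks and targets of a single degree, we compute the leading effect of weak feature learning exactly. For random targets it reverses at $k/d\approx0.457$, beyond which training misaligns the kernel and slows learning. At the same order we determine when two output heads specialize.

## 1. Introduction

A wide network in the lazy regime performs gradient descent with a fixed kernel, the NTK (Jacot et al., 2018). Dividing the output by a factor $\gamma$, the feature learning rate, lets the kernel evolve (Chizat et al., 2019). In experiments it evolves toward the target (Fort et al., 2020; Baratin et al., 2021).

Shan & Bordelon (2021) argued that this alignment is ubiquitous and that it speeds up training by more than the growth of the kernel's norm can explain. They also found that each output head of a nonlinear network specializes to its own target. Their nonlinear theory assumes frozen gates, orthogonal data and an independence ansatz.

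It is not clear why the effect should have a definite sign. Each neuron climbs its correlation with the residual, and the kernel measures the squared gradient of that correlation. A neuron approaching a local maximum loses gradient, which works against alignment.

We show that in high dimension a moment inequality settles the competition. All results concern infinitely wide two-layer networks, Gaussian initialization, uniform inputs on the sphere and population gradient flow, with the activations of Sec. 3. Our contributions are as follows.

- **Alignment without structure (Sec. 4.1).** Take any continuous centered target whose lowest harmonic has fixed degree $k$ and a fixed share of the norm. For large $d$, early training raises alignment by a dimension-free factor at every $\gamma\gtrsim d^{-k/2}$. This includes the mean-field value $\gamma=1$.
- **Acceleration (Sec. 4.2).** Take any learnable polynomial target with a fixed share of its norm in its top degree $k$. For large $d$ and $\gamma$ a small multiple of $d^{-k/2}$, the time-averaged loss is below that of the frozen kernel, even after matching kernel norms.
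- **A transition (Sec. 6.1).** For ReLU networks and $\gamma\to0$, every degree-$k$ harmonic with $k^2\le d/2$ is learned faster than by the frozen kernel. For random harmonics, both alignment and acceleration reverse at $k/d=(\sqrt{33}-3)/6$.
- **Specialization (Sec. 6.2).** For ReLU networks, $\gamma\to0$ and harmonic targets of a common fixed degree, two heads specialize to the extent that their targets vary rapidly at different inputs.

## 2. Related Work

Alignment is best understood in linear networks (Shan & Bordelon, 2021; Atanasov et al., 2022; Bhandarkar & Hanin, 2026). The closest nonlinear theorems concern single-index targets. They treat finitely many gradient steps (Ba et al., 2022; Wang et al., 2024) or mean-field Langevin training (Takakura & Suzuki, 2024). Our bounds are uniform over all harmonics of a given degree.

Expansions around the lazy limit give general formulas for the first change of the kernel (Dyer & Gur-Ari, 2020; Huang & Yau, 2020; Bordelon & Pehlevan, 2022). We determine its sign in our setting and prove one-sided bounds that are uniform in dimension. Feature learning can also hurt, through overfitting (Petrini et al., 2022) or spurious stationary points on finite data (Boursier & Flammarion, 2025). The reversal in Sec. 6.1 occurs with infinite data and arbitrarily weak feature learning.

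The moment inequality we use is known. It underlies the fourth moment theorem (Nualart & Peccati, 2005; Nourdin & Peccati, 2009), and its spectral proof is due to Ledoux (2012) and Azmoodeh et al. (2014). We have not seen it connected to kernel alignment.

## 3. Preliminaries: Model, Alignment and Units

Inputs $x$ are uniform on $S^{d-1}$, with $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $u_j$ for the component of $u$ in the space $\mathcal H_j$ of degree-$j$ spherical harmonics.

A neuron $\theta=(a,w)$ starts from $\pi=N(0,I_{d+1})$. For a continuous target $y$, the network and its gradient flow are

$$f_t(x)=\gamma^{-1}\mathbb E[a_t\sigma(w_t\cdot x)],\qquad \Delta_t=y-f_t,\qquad \dot\theta_t=\gamma\nabla_\theta\,\mathbb E_x[\Delta_t(x)\,a\sigma(w\cdot x)].$$

A solution is a random absolutely continuous path satisfying these equations, with $\|\Delta_t\|$ locally bounded. For ReLU we set $\sigma'(0)=0$. Our statements hold for every solution.

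The residual obeys $\dot\Delta_t=-K_t\Delta_t$, where

$$K_t(x,x')=\mathbb E\big[\sigma(w_t\cdot x)\sigma(w_t\cdot x')+a_t^2\sigma'(w_t\cdot x)\sigma'(w_t\cdot x')\,x\cdot x'\big].\tag{1}$$

The loss and the alignment with a function $u$ are

$$\mathcal L_t=\|\Delta_t\|^2,\qquad A_t(u)=\frac{\langle u,K_tu\rangle}{\|K_t\|_{\rm HS}\|u\|^2}.$$

This is the metric used by Shan & Bordelon, evaluated on the input distribution.

**Activations.** Fix $k\ge1$ and let $\mu_i$ be the orthonormal Hermite coefficients of $\sigma$. We assume one of the following:

- $\sigma$ is ReLU, and $k$ is $1$ or even.
- $\sigma$ is $C^2$ with bounded first and second derivatives, and $\mu_0,\dots,\mu_k\ne0$.

**Units.** Let $\kappa$ be the eigenvalue of $K_0$ on $\mathcal H_k$. For fixed $k$ it has order $d^{-k}$. From now on we measure time in units of $1/\kappa$ and kernels in units of $\kappa$. Put

$$\varepsilon=\gamma/\sqrt\kappa,\qquad F_u(\theta)=\kappa^{-1/2}a\,\mathbb E_x[u(x)\sigma(w\cdot x)].$$

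The dynamics become

$$\dot\theta=\varepsilon\nabla F_{\Delta_t},\qquad \varepsilon\langle u,f_t\rangle=\mathbb EF_u(\theta_t),\qquad \langle u,K_tu\rangle=\mathbb E|\nabla F_u(\theta_t)|^2.\tag{2}$$

The frozen kernel learns a unit harmonic $v\in\mathcal H_k$ with loss $e^{-2t}$. The gain from feature learning will be measured by

$$q(v)=\frac{4k}{3(k+1)}\max\{3,\ \mathbb E_xv^4\}\ \ge\ \frac{4k}{k+1}\ \ge\ 2.$$

## 4. How Feature Learning Influences the Kernel and the Loss

### 4.1 The Onset of Alignment

**Theorem 1.** *Fix $B\ge1$. There are $\delta_0,C>0$, depending only on $\sigma,k,B$, with the following property. Let $y$ be continuous, with $y_j=0$ for $j<k$, $\|y_k\|=1$ and $\|y\|\le B$. Let $\varepsilon>0$ and $T\le1$ be such that $\delta=\varepsilon T$ lies in $[d^{-1/12},\delta_0]$. Then*

$$\frac1T\int_0^T\frac{A_t(y)}{A_0(y)}\,dt\ \ge\ 1+\delta^2\Big(\frac{q(y_k)}6-CT^{1/4}-C\delta^{2/3}\Big).$$

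There is no upper bound on $\varepsilon$. For any $\varepsilon\ge1$, take $\delta$ to be a small constant and $T=\delta/\varepsilon$. Once $d\ge\delta^{-12}$, the right side is at least $1+\delta^2/4$. One constant therefore serves all these targets, all large dimensions and all rates $\gamma\ge\sqrt\kappa$.

### 4.2 Acceleration of Training

At small $\varepsilon$ we can follow training over any fixed number of lazy time constants. Write $s_t=1-e^{-t}$.

**Theorem 2.** *Fix $B\ge1$ and $T>0$. There are $\varepsilon_0,C>0$, depending only on $\sigma,k,B,T$, with the following property. Let $y=y_0+\dots+y_k$, with $\|y_k\|=1$, $\|y\|\le B$, and $y_j=0$ whenever $\mu_j=0$. If $d^{-1/12}\le\varepsilon\le\varepsilon_0$ and $q=q(y_k)$, then*

$$\int_0^T\frac{A_t(y_k)}{A_0(y_k)}\,dt\ \ge\ T+\frac{q\varepsilon^2}2\int_0^Ts_t^2\,dt-C\varepsilon^{8/3},\tag{3}$$

$$\int_0^T(T-t)\big(\mathcal L_t-e^{-2t}\big)dt\ \le\ -\frac{q\varepsilon^2}{24}\int_0^T\big(1+e^{-2(T-t)}\big)s_t^4\,dt+C\varepsilon^{8/3}.\tag{4}$$

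*Moreover, $\|K_t\|_{\rm HS}/\|K_0\|_{\rm HS}=1+O(d^{-1/2})$ on $[0,T]$.*

The frozen kernel has loss at least $e^{-2t}$, so (4) is a strict improvement for small $\varepsilon$. Rescaling the frozen kernel to the norm of the trained one changes this comparison by $O(\varepsilon^6)$. Kernel growth therefore does not explain the speedup, in agreement with the experiments of Shan & Bordelon.

## 5. Mechanism of Alignment in High Dimension

Let $\mathcal N=\theta\cdot\nabla-\nabla\cdot\nabla$ be the Ornstein–Uhlenbeck operator. Its eigenspaces are the Gaussian chaoses. For a potential $F$, define

$$L\Phi=\nabla F\cdot\nabla\Phi,\qquad L^*h=h\,\mathcal NF-\nabla F\cdot\nabla h.$$

These operators are adjoint in $L^2(\pi)$.

Suppose that neurons climb $F$. The kernel in the direction of the target is the mean of $\Gamma=|\nabla F|^2=LF$. Its first derivative vanishes by the symmetry $a\mapsto-a$. Its second derivative is

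$$Q=\mathbb E_\pi L^3F.$$

The sign of $Q$ comes from the next lemma.

**Lemma 1** (after Ledoux and Azmoodeh et al.). *Let $\mathcal M$ be the Ornstein–Uhlenbeck operator or minus the spherical Laplacian. Suppose $\mathcal MY=\Lambda Y$ and the spectrum of $Y^2$ lies in $[0,\Lambda^*]$. Put $S=|\nabla Y|^2$ and $m=\mathbb EY^4$. Then*

$$\mathbb E[Y^2S]=\Lambda m/3,\qquad 3\,\mathbb ES^2\le\Lambda(\Lambda^*-\Lambda)\,m.$$

*Proof.* Integration by parts gives $\Lambda m=\mathbb E[Y^3\mathcal MY]=3\mathbb E[Y^2S]$. Hence $\mathbb E[Y^2\mathcal M(Y^2)]=4\Lambda m/3$. Since $S=\Lambda Y^2-\frac12\mathcal M(Y^2)$,

$$\mathbb ES^2=-\tfrac13\Lambda^2m+\tfrac14\mathbb E\big(\mathcal M(Y^2)\big)^2\le-\tfrac13\Lambda^2m+\tfrac13\Lambda^*\Lambda m.\qquad\square$$

For a unit $v\in\mathcal H_k$ and large $d$, the potential $F_v$ is close to $F=a\,g(w)$, where $g\propto|w|^kv(w/|w|)$ (Appendix A.1). Here $\mathcal Ng=kg$ and $g^2$ has degree $2k$. With $S=|\nabla g|^2$ and $m=\mathbb Eg^4$, Lemma 1 gives $3\mathbb ES^2\le k^2m$.

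We have $\Gamma=g^2+a^2S$ and $\mathbb E L\Phi=(k+1)\mathbb E[F\Phi]$. Using the latter twice,

$$\begin{aligned}Q&=(k+1)\big((k+1)\mathbb E[F^2\Gamma]-\mathbb E\Gamma^2\big)\\&=(k+1)\big(\tfrac43km+k^2m-3\mathbb ES^2\big)\ \ge\ \tfrac43k(k+1)m.\end{aligned}$$

The kurtosis of $g$ is at least $3$, because $\mathbb ES^2\ge(k\mathbb Eg^2)^2$. It is also at least $\mathbb E_xv^4$, because $|w|$ and $w/|w|$ are independent. Since $\mathbb E\Gamma=(k+1)\mathbb Eg^2$,

$$Q\ \ge\ q(v)\,(\mathbb E\Gamma)^2.\tag{5}$$

This calculation alone does not prove the theorems. For $k\ge2$ the field $\nabla F$ is superlinear, so rare neurons may travel far and dominate the output. We expand the law of the neurons in total variation, which is insensitive to such outliers.

Outliers contribute nonnegatively to the kernel and to $\mathbb Ea^2$. An exact identity for $\mathbb Ea^2$ then shows that, on average over time, their contribution outweighs the disturbance they cause up to a higher-order error. Appendices A and B give the details.

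## 6. Exact Results for Two-Layer ReLU Networks

In this section $\sigma$ is ReLU, $d\ge7$, and $k$ is $1$ or even. Put $\Lambda=k(k+d-2)$ and $D=\Lambda+d+1$. Gradients of functions on the sphere are tangential.

### 6.1 A Single Output

**Theorem 3.** *Let $y\in\mathcal H_k$ have unit norm, put $m=\mathbb E_xy^4$, and define*

$$Q(y)=\frac{4(\Lambda+3)m}{3D}+\frac{D-4}{(d-2)D^2}\Big(\Lambda(\Lambda+2)m-3\,\mathbb E_x|\nabla y|^4\Big).\tag{6}$$

*(a) For fixed $d,k,t$, as $\varepsilon\to0$,*

$$\frac{A_t(y)}{A_0(y)}=1+\frac{\varepsilon^2s_t^2}2\big(Q(y)-\chi_d\big)+O(\varepsilon^{5/2}),$$

$$\mathcal L_t=e^{-2t}\Big(1-\varepsilon^2Q(y)\int_0^ts_r^2\,dr\Big)+O(\varepsilon^{5/2}).$$

*Here $\chi_d=O(1/d)$ is positive and depends only on $d$.*

*(b) If $k^2\le d/2$, then $Q(y)\ge1/7$ for every $y$.*

*(c) If $y$ is uniform on the unit sphere of $\mathcal H_k$, $d\to\infty$ and $k/d\to\alpha\in(0,\infty)$, then $Q(y)\to4-6\alpha(1+\alpha)$ in probability.*

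*(d) For fixed $d,k$ and every $y$,*

$$\liminf_{\varepsilon\to\infty}\ \sup_t\frac{A_t(y)}{A_0(y)}\ \ge\ \frac{\sqrt d}{15k^2}.$$

The limit in (c) changes sign at $\alpha=(\sqrt{33}-3)/6\approx0.457$. Above this ratio, sufficiently weak feature learning lowers alignment and raises the loss for most targets.

For fixed $k$, the mean of $Q(y)$ over random targets tends to $4k/(k+1)$ as $d\to\infty$. At leading order, random targets therefore attain the universal lower bound in (5).

### 6.2 Specialization with Several Outputs

Give each neuron independent standard Gaussian readouts $a_1,\dots,a_n$, and train on the sum of the square losses. The subkernel $K_t^{cc}$ is (1) with $a_c$ in place of $a$.

Let $A_t^{c}(u)$ be the alignment of $K_t^{cc}$ with $u$. We measure how strongly heads 1 and 2 prefer their own targets by

$$\mathcal S_t=\frac{A^1_t(y_1)-A^2_t(y_1)+A^2_t(y_2)-A^1_t(y_2)}{A^1_0(y_1)}.$$

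In this subsection, subscripts on $y$ label heads.

**Theorem 4.** *Let $y_1,\dots,y_n\in\mathcal H_k$ have unit norm. Put $H_c=y_c^2+|\nabla y_c|^2$ and $\mathcal V=d^{-2}\mathbb E_x(H_1-H_2)^2$. For fixed $d,k,n,t$, as $\varepsilon\to0$,*

$$\mathcal S_t=\tfrac12\varepsilon^2s_t^2\,\Sigma+O(\varepsilon^{5/2}).$$

*There are $c_k,C_k>0$ such that, for $d$ large in terms of $k$,*

$$c_k\mathcal V-C_k/d\ \le\ \Sigma\ \le\ C_k\mathcal V.$$

Up to $O(1/d)$, the contrast is never negative. It vanishes at this order for linear targets, since then $H_1=H_2=d$. For independent random harmonics, $\mathcal V$ has mean $O(1/d)$, so nonlinearity alone is insufficient. For zonal harmonics of degree $k\ge2$ about orthogonal axes, $\mathcal V$ has a positive limit and the heads specialize.

## 7. Conclusions

For infinitely wide two-layer networks on a high-dimensional sphere, a harmonic of fixed degree drives each neuron through a single Gaussian chaos. The fourth moment inequality then forces the kernel to grow in the direction of the target. In the regimes of Theorems 1 and 2, this gives alignment and acceleration uniformly over targets. For ReLU networks with weak feature learning, both effects reverse on random harmonics whose degree exceeds about $0.457d$.

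### Limitations and Future Directions

Theorem 1 guarantees a small constant factor during early training. It does not describe the final kernel under strong feature learning. Theorems 1 and 2 average over time, and we do not know whether they hold pointwise.

Theorems 3(a) and 4 take $\varepsilon\to0$ at fixed dimension. The degree at which the first harmonic misaligns lies between orders $\sqrt d$ and $d$, and we have not located it. Deep networks, finite width and finite samples are not covered.

## Appendix A. A Dimension-Free Expansion

Constants in Appendices A and B do not depend on $d$ or on the target. Write $|u|_0^2=\langle u,K_0u\rangle$ and $\|u\|_*=|u|_0+\|u\|$. The norm of $L^p(\pi)$ is $\|\cdot\|_p$.

We use Gaussian hypercontractivity (Janson, 1997): a polynomial $P$ of degree $n$ satisfies $\|P\|_p\le(p-1)^{n/2}\|P\|_2$ for $p\ge2$. We also have

$$2\nabla P\cdot\nabla P'=P\mathcal NP'+P'\mathcal NP-\mathcal N(PP').$$

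Thus, for potentials and arguments of bounded degree, $L$ and $L^*$ have norm at most $C\|F\|_2$. Hypercontractivity and the kurtosis comparison in Sec. 5 also give $q(v)\le C$.

### A.1 Reduction to Polynomial Potentials

Let $\bar F_u$ be the projection of $F_u$ in $L^2(\pi)$ onto polynomials of degree at most $k+1$.

**Lemma 2.** *For large $d$, we have $\kappa\asymp d^{-k}$ and:*

1. *$\|\mathcal N(F_u-\bar F_u)\|_2\le Cd^{-1/2}\|u\|_*$. The same bound holds for $F_u-\bar F_u$ and its gradient.*
2. *If $u\in\mathcal H_j$, $j<k$ and $\mu_j\ne0$, then $\|u\|\le Cd^{-1/2}|u|_0$.*
3. *If $u_j=0$ for all $j<k$, then $\bar F_u=\bar F_{u_k}\propto a|w|^ku_k(w/|w|)$.*

*Proof.* Let $b_{ij}$ be the eigenvalue of the kernel $(x\cdot x')^i$ on $\mathcal H_j$. The Funk–Hecke formula gives $b_{ij}=0$ unless $i-j$ is a nonnegative even integer. In that case $b_{ij}\asymp d^{-(i+j)/2}$ for fixed $i$. In all cases $b_{ij}\le\mathbb E|x_1|^i$.

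The component of $F_u$ with $\mathcal N=i+1$ has squared norm $\kappa^{-1}\mu_i^2\sum_jb_{ij}\|u_j\|^2$. The unscaled eigenvalues of $K_0$ are therefore $\kappa_j=\sum_i(i+1)\mu_i^2b_{ij}$.

Since $\sigma$ is Lipschitz, $i\mu_i^2\le C$, and

$$\sum_{i\ge2k+2}(i+1)^2\mu_i^2b_{ij}\le C\,\mathbb E\frac{x_1^{2k+2}}{(1-|x_1|)^2}\le Cd^{-k-1}.\tag{7}$$

Hence $\kappa_j\asymp d^{-j}$ when $j\le k$ and $\mu_j\ne0$. This gives the order of $\kappa$ and part 2.

Now let $k<i\le2k+1$.

- If $j>k$, then $b_{ij}\le Cd^{-k-1}$.
- If $j\le k$ and $\mu_j\ne0$, a nonzero $b_{ij}$ requires $i\ge j+2$, so $b_{ij}\le C\kappa_j/d$.
- If $j\le k$ and $\mu_j=0$, then $\sigma$ is ReLU and $j\ge3$ is odd, so $\mu_ib_{ij}=0$.

Together with (7), these cases prove part 1.

In part 3, every power of $w\cdot x$ below the $k$th integrates to zero against $u$. Funk–Hecke evaluates the $k$th power. $\square$

### A.2 Stability in Total Variation

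**Lemma 3.** *Let $\dot\theta=\delta\nabla F_{\Delta_t}$, with $\Delta_t(x)$ continuous and $\theta_0\sim\pi$, and let $\rho_t$ be the law of $\theta_t$. Let $p_t$ be $C^1$ with $p_0=1$ and $\mathbb E_\pi p_t=1$. For ReLU, $p_t$ need only be $C^1$ on $w\ne0$, with $|p_t|\le C(1+|\theta|)^C(1+|w|^{-2})$. Define*

$$R_t=\partial_tp_t-\delta\big(p_t\,\mathcal NF_{\Delta_t}-\nabla F_{\Delta_t}\cdot\nabla p_t\big).$$

*Then $\|\rho_t-p_t\pi\|_{\rm TV}\le2\int_0^t\|R_r\|_1\,dr$.*

*Proof.* The velocity has linear growth and is $C^1$ on $\Omega$, where $\Omega=\{w\ne0\}$ for ReLU and $\Omega$ is the whole space otherwise. Let $h_t\pi\le\rho_t$ be the distribution of the neurons that have stayed in $\Omega$.

Let $X_r$ be the trajectory with $X_t=\theta$, and let $J_r$ be the Jacobian of $\theta\mapsto X_r$ relative to $\pi$. Liouville's formula gives

$$\frac d{dr}\big[p_r(X_r)J_r\big]=R_r(X_r)J_r.$$

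If the trajectory extends back to time $0$ in $\Omega$, then $h_t(\theta)=J_0$. Therefore

$$|h_t-p_t|(\theta)\le\int|R_r(X_r)|J_r\,dr.$$

Integrating in $\theta$ and changing variables gives $\|h_t-p_t\|_1\le\int_0^t\|R_r\|_1dr$.

For ReLU, first multiply $p_t$ by a cutoff that vanishes on $|w|\le\zeta$ and equals one on $|w|\ge2\zeta$. The pointwise bound then also covers backward trajectories that leave $\Omega$, for which $h_t=0$. The cutoff adds $O(\zeta^{d-3})$ to the errors, and we let $\zeta\to0$.

Finally, $\rho_t-h_t\pi$ has mass $\mathbb E_\pi(p_t-h_t)\le\|h_t-p_t\|_1$. $\square$

### A.3 Bulk and Outliers

**Lemma 4.** *Consider the flow of Lemma 3 on an interval of length at most $T$. Suppose that*

$$\|\Delta_t\|\le B,\qquad\int\langle\Delta_t,K_t\Delta_t\rangle\,dt\le2B^2,\qquad d^{-1/12}\le\delta\le\delta_0,$$

*where $\delta_0$ is small in terms of $\sigma,k,B,T$. Then*

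$$\int|\Delta_t|_0^2\,dt\le C,\qquad\|K_t\|_{\rm HS}/\|K_0\|_{\rm HS}=1+O(d^{-1/2}).\tag{8}$$

*Let $u$ have no components below degree $k$, with $\|u\|\le B$ and $v=u_k$ of unit norm. Let $s_t$ be increasing and 1-Lipschitz with $s_0=0$. Put*

$$U_t=\int_0^t\Delta_r\,dr,\qquad V_t=U_t-s_tv,\qquad\eta=\sup_t|V_t|_0,\qquad q=q(v).$$

*There is $N_t\ge0$ such that*

$$\mathbb Ea_t^2\ge1+\delta^2|U_t|_0^2+\delta^4\big(qs_t^4/12-C\eta\big)-C\delta^5,\tag{9}$$

$$\langle u,K_tu\rangle\ge1+\delta^2\big(qs_t^2/2-C\eta\big)+N_t-C\delta^4,\tag{10}$$

$$\big|\delta^{-1}\mathbb EF_u(\theta_t)-\langle v,U_t\rangle\big|\le C\big(\sqrt{N_t}+\delta^2\big).\tag{11}$$

*Proof.* Note that $d^{-1/2}\le\delta^6$. We first work at times for which $\int_0^t\|\Delta_r\|_*dr\le M$, where $M$ is chosen in Step 3.

**Step 1: the law.** Let $L_r$ be the operator with potential $\bar F_{\Delta_r}$. Define

$$p_t=\sum_{n=0}^5\delta^n\int_{0<r_1<\dots<r_n<t}L^*_{r_n}\cdots L^*_{r_1}1\ dr.$$

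This is a polynomial of bounded degree, bounded norm and mean one. Its defect $R_t$ consists of one term of order $\delta^6$ and the terms involving $F_{\Delta_t}-\bar F_{\Delta_t}$. By Lemma 2 and Cauchy–Schwarz, $\|R_t\|_1\le C\delta^6\|\Delta_t\|_*$. Lemma 3 gives

$$\|\rho_t-p_t\pi\|_{\rm TV}\le C\delta^6.\tag{12}$$

**Step 2: observables.** In this step $u$ is any function with $\|u\|_*\le C$. Put $Z=a^2+|\nabla F_u|^2$, and define the outlier set $\mathcal O=\{Z>1/\delta\}$.

Let $\Phi$ be one of $a^2$, $F_u$ and $|\nabla F_u|^2$. Each satisfies $|\Phi|\le Z$. Bars denote the same quantities formed from $\bar F_u$. With $e=|\nabla(F_u-\bar F_u)|$, we have

$$\|e\|_2\le C\delta^6,\qquad|\Phi-\bar\Phi|\le e\big(\sqrt Z+\sqrt{\bar Z}\big).$$

Markov's inequality and hypercontractivity give

$$\pi(\mathcal O)\le\pi(e>1)+\pi\big(\sqrt{\bar Z}>\delta^{-1/2}-1\big)\le C\delta^{12}.$$

Outside $\mathcal O$, replacing $\rho_t$ by $p_t\pi$ costs $O(\delta^5)$, by (12). Replacing $\Phi$ by $\bar\Phi$ there costs $O(\delta^{11/2})$, by Hölder's inequality. Extending the resulting integral over $\mathcal O$ costs $O(\delta^6)$. Hence

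$$\mathbb E\Phi(\theta_t)=\sum_{n=0}^5\delta^nI_n(\bar\Phi)+\int_{\mathcal O}\Phi\,d\rho_t+O(\delta^5),\tag{13}$$

where

$$I_n(\bar\Phi)=\int_{0<r_1<\dots<r_n<t}\mathbb E_\pi[L_{r_1}\cdots L_{r_n}\bar\Phi]\,dr=O(1).$$

Each $L_r$ reverses parity in $a$. Only even $n$ contribute for $a^2$ and $|\nabla F_u|^2$, and only odd $n$ for $F_u$.

**Step 3: closing the bound.** Apply (13) to $|\nabla F_u|^2$ with $u=\Delta_t/\|\Delta_t\|_*$, and drop the outliers. For small $\delta_0$,

$$\langle\Delta_t,K_t\Delta_t\rangle\ge|\Delta_t|_0^2-C\delta^2\|\Delta_t\|_*^2\ge\tfrac12|\Delta_t|_0^2-B^2.$$

So $\int|\Delta|_0^2\le(4+2T)B^2$, and $\int\|\Delta\|_*\le B\sqrt{T(4+2T)}+BT$. Choose $M$ larger than this last number. By continuity, the bound $M$ is never reached.

Next, (2) gives $\mathbb E|\theta_t-\theta_0|^2\le C\delta^2$. Thus $\sigma(w_t\cdot x)-\sigma(w_0\cdot x)$ has mean square $O(1/d)$. In unscaled units, the first term of (1) changes by $O(d^{-1/2})$ in Hilbert–Schmidt norm. The second term is bounded by $C|x\cdot x'|$, so it has norm $O(d^{-1/2})$. Since the unscaled $\|K_0\|_{\rm HS}$ is at least $\mu_0^2$, we obtain (8).

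**Step 4: the coefficients.** Return to the $u$ in the statement. Lemma 2 gives $|u|_0^2=1+O(1/d)$ and $\bar F_u=\bar F_v$. By (5), the number $Q$ associated with $\bar F_v$ is at least $q-C/d$.

Each $I_n$ is an iterated integral along $U$ of a multilinear form that is bounded with respect to $|\cdot|_0$. Replace $dU$ by $v\,ds$ in one slot at a time. Integrating the difference in that slot first produces an increment of $V$, of size at most $2\eta$. The total change is therefore $O(\eta)$.

Since $L_ra^2=2\bar F_{\Delta_r}$, we find

$$I_2(a^2)=|U_t|_0^2+O(1/d),\qquad I_4(a^2)=Qs_t^4/12+O(\eta),$$

$$I_1(\bar F_v)=\langle v,U_t\rangle+O(1/d),\qquad I_2(|\nabla\bar F_v|^2)=Qs_t^2/2+O(\eta).$$

Set $N_t=\int_{\mathcal O}|\nabla F_u|^2d\rho_t$. Then (9) and (10) follow from (13).

For (11), note that (12) gives $\rho_t(\mathcal O)\le C\delta^6$. Together with $\mathbb E(a_t-a_0)^2\le C\delta^2$, this implies $\int_{\mathcal O}a^2d\rho_t\le C\delta^2$. Since $F_u=a\,\partial_aF_u$, Cauchy–Schwarz gives

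$$\Big|\int_{\mathcal O}F_u\,d\rho_t\Big|\le C\delta\sqrt{N_t}.\qquad\square$$

## Appendix B. Alignment and Acceleration in High Dimension

We write $\bar N=\int N_t\,dt$. We will use the elementary bound

$$X-C\delta^2X^{1/4}\ge-C'\delta^{8/3}\qquad(X\ge0).\tag{14}$$

### B.1 Proof of Theorem 1

Rescale $[0,T]$ to $[0,1]$. Then $\dot\theta=\delta\nabla F_\Delta$ and $\dot f=TK\Delta$. Define

$$P(t)=\int_0^t\langle y,K_ry\rangle\,dr,\qquad W(t)=\int_0^t\langle\Delta_r,K_r\Delta_r\rangle\,dr.$$

The energy identity and Cauchy–Schwarz give

$$2TW=\|y\|^2-\|\Delta\|^2=2\langle y,f\rangle-\|f\|^2,\qquad\langle y,f\rangle\le T\sqrt{PW}.$$

Hence $W\le P$ and $\|f\|^2\le2TP$.

Suppose $P$ reaches $2$ by time $1$. Apply (8) up to that moment. Since $\langle y,K_0y\rangle=1+O(1/d)$, the integral of $A_t(y)/A_0(y)$ is at least $2-O(\delta^6)$, which suffices.

Otherwise Lemma 4 applies on $[0,1]$, with $u=y$ and $s_t=t$. Since $\|f\|\le2\sqrt T$,

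$$\langle v,U_t\rangle=t+O(\sqrt T).$$

By (2),

$$\frac d{dt}\mathbb Ea^2=2\delta\,\mathbb EF_\Delta=2\delta\big(\mathbb EF_y-\varepsilon\|f\|^2\big)\le2\delta\,\mathbb EF_y.$$

Integrate this inequality and use (9) and (11). We get

$$|U_t|_0^2\le t^2+C\big(\sqrt T+\sqrt{\bar N}+\delta^2\big).$$

Because $|V_t|_0^2=|U_t|_0^2-2t\langle v,U_t\rangle+t^2$, it follows that $\eta\le C(T^{1/4}+\bar N^{1/4}+\delta)$.

Integrating (10) now gives

$$P(1)\ge1+\delta^2\big(q/6-CT^{1/4}\big)+\bar N-C\delta^2\bar N^{1/4}-C\delta^3.$$

Equations (14) and (8) finish the proof. $\square$

### B.2 Proof of Theorem 2

The energy identity verifies the hypotheses of Lemma 4. Apply it with $\delta=\varepsilon$, $u=v=y_k$ and $s_t=1-e^{-t}$.

By (2), $\frac d{dt}\mathbb Ea^2=2\varepsilon^2\langle\Delta,y-\Delta\rangle$. This gives the exact identity

$$\int_0^t\mathcal L_r\,dr=\langle U_t,y\rangle-\frac{\mathbb Ea_t^2-1}{2\varepsilon^2}.$$

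Part 2 of Lemma 2 gives $\langle U_t,y-v\rangle=O(\varepsilon^6)$. Using (9),

$$\int_0^t\mathcal L_r\,dr\le\langle U_t,v\rangle-\tfrac12|U_t|_0^2-\frac{q\varepsilon^2s_t^4}{24}+C\varepsilon^2\eta+C\varepsilon^3.\tag{15}$$

Put $z_t=\langle v,V_t\rangle$.

**Acceleration.** Define the weights

$$\omega_t=1+e^{-2(T-t)},\qquad\psi_t=\tfrac12\big(1-e^{-2(T-t)}\big).$$

They satisfy $\int_t^T\omega=T-t+\psi_t$. Multiply (15) by $\omega_t$, integrate, and subtract $\int\psi\mathcal L$. We obtain

$$\int_0^T(T-t)\mathcal L_t\,dt\le J[U]-\frac{q\varepsilon^2}{24}\int_0^T\omega s^4+C\varepsilon^2\eta+C\varepsilon^3,$$

where

$$J[U]=\int_0^T\Big[\omega\big(\langle U,v\rangle-\tfrac12|U|_0^2\big)-\psi\|\dot U\|^2\Big]dt.$$

Expand $J$ at the frozen-kernel path $s_tv$. The linear term is $\int e^{-t}(\omega z-2\psi\dot z)$. It vanishes on integration by parts, because $z_0=\psi_T=0$ and $\omega+2\dot\psi-2\psi=0$. Therefore

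$$J[U]=\int_0^T(T-t)e^{-2t}dt-\int_0^T\Big(\frac\omega2|V|_0^2+\psi\|\dot V\|^2\Big)dt.$$

By (8), $\int|\dot V|_0^2\le C$. Hence

$$\eta^4\le4\int|V|_0^2\int|\dot V|_0^2\le C\int|V|_0^2.$$

Applying (14) with $X=\frac12\int|V|_0^2$ proves (4).

**Alignment.** We have $\dot z=s-\langle v,f\rangle$. By (11),

$$\dot z=-z+O\big(\sqrt{N_t}+\varepsilon^2\big),\qquad\text{so}\qquad\sup|z|\le C\big(\sqrt{\bar N}+\varepsilon^2\big).$$

Substitute $U=sv+V$ in (15). Using $\mathcal L_r\ge e^{-2r}+2e^{-r}\dot z_r$, we find

$$\tfrac12|V_t|_0^2\le-e^{-t}z_t-2\int_0^te^{-r}z_r\,dr+C\varepsilon^2.$$

Thus $\eta\le C(\bar N^{1/4}+\varepsilon)$. Integrating (10) and applying (14) and (8) proves (3). The statement about norms is (8). $\square$

## Appendix C. Derivations for ReLU Networks

### C.1 Expansion of the Kernel

Here constants may depend on $d$, $k$, the number of heads and the time horizon. Write $w=r\hat w$ with $|\hat w|=1$.

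By Funk–Hecke and the normalization (2), each $u\in\mathcal H_k$ has $F_u=\pm D^{-1/2}a\,r\,u(\hat w)$. The sign is common to all $u$ and can be absorbed into $a$. With one or several heads, the potential of the target satisfies

$$F=\frac r{\sqrt D}\sum_ca_cy_c(\hat w),\qquad\mathcal NF=\frac1{\sqrt D}\Big(2r+\frac{\Lambda-d+1}r\Big)\sum_ca_cy_c(\hat w).\tag{16}$$

Lemma 3 holds with several heads by the same proof. Apply it to

$$p_t=1+\varepsilon s_tL^*1+\tfrac12\varepsilon^2s_t^2(L^*)^21.$$

Each $(L^*)^j1$ is bounded by a polynomial times $1+r^{-j}$, and its gradient by a polynomial times $1+r^{-j-1}$. For $d\ge7$, we therefore have $p_t,\nabla p_t\in L^2(\pi)$ and $(L^*)^31\in L^1(\pi)$. The summation in (7) also gives $\|\mathcal NF_u\|_2\le C\|u\|$ for $d\ge7$.

Let $\xi=\sup_t\|\Delta_t-e^{-t}y\|$. The total variation error is $O(\varepsilon^3+\varepsilon\xi)$.

The kernel $\mathsf K_\theta$ of a single neuron is even under $a\mapsto-a$ and bounded by $C|\theta|^2$. Also $|\theta_t|\le C|\theta_0|$, so $\rho_t$ has Gaussian tails. Truncating at $|\theta|^2=\varepsilon^{-1/2}$ yields

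$$K_t=K_0+\tfrac12\varepsilon^2s_t^2K''+O(\varepsilon^{5/2}+\varepsilon^{1/2}\xi),\qquad K''=\mathbb E_\pi\big[\mathsf K_\theta(L^*)^21\big],\tag{17}$$

uniformly in $x,x'$.

Duhamel's formula gives $\xi\le C\sup_t\|K_t-K_0\|$. Hence $\xi=O(\varepsilon^2)$, and the error in (17) is $O(\varepsilon^{5/2})$. For the observables $\Phi$ used below, integration by parts gives

$$\mathbb E_\pi[\Phi\,(L^*)^21]=\mathbb E_\pi[\mathcal NF\,L\Phi].$$

### C.2 Proof of Theorem 3

**(a)** Put $S=|\nabla y|^2$ and $H=y^2+S$. Then

$$\Gamma=D^{-1}(r^2y^2+a^2H),\qquad L\Gamma=D^{-3/2}\big(4aryH+a^3r^{-1}\nabla y\cdot\nabla H\big).$$

Use (16), together with $\mathbb Er^2=d$, $\mathbb Er^{-2}=1/(d-2)$ and $\mathbb Ea^4=3$. This gives

$$D^2\langle y,K''y\rangle=4D\,\mathbb E[y^2H]+\frac{3(D-4)}{d-2}\,\mathbb E\big[H(\Lambda y^2-S)\big].$$

Since $\mathbb E[y^2S]=\Lambda m/3$, we get $\langle y,K''y\rangle=Q(y)$.

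By rotation invariance, $\langle K_0,\mathsf K_\theta\rangle_{\rm HS}=c_1|w|^2+c_2a^2$ with $c_1,c_2>0$. Both $L|w|^2$ and $La^2$ equal $2F$, and $\mathbb ELF=1$. Therefore

$$\chi_d:=\frac{\langle K_0,K''\rangle_{\rm HS}}{\|K_0\|^2_{\rm HS}}=\frac{2(c_1+c_2)}{dc_1+c_2}.$$

In unscaled units, $dc_1+c_2\ge\mu_0^4$. Also $c_2=\mathbb E[(x\cdot x')\varphi(x\cdot x')]$, where $\varphi$ is a fixed bounded combination of arc-cosine kernels that is smooth near $0$. Thus $c_2=O(1/d)$ and $\chi_d=O(1/d)$. Equation (17) now gives the alignment formula.

For the loss, $\beta=\langle\Delta,y\rangle$ satisfies

$$\dot\beta=-\beta-\tfrac12\varepsilon^2s_t^2Q(y)e^{-t}+O(\varepsilon^{5/2}).$$

Solving this equation and using $\mathcal L=\beta^2+O(\xi^2)$ gives the loss formula.

**(b)** The function $y^2$ has degree at most $2k$, so Lemma 1 applies with $\Lambda^*=2\Lambda+2k^2$. The bracket in (6) is then at least $-2\Lambda(k^2-1)m$. Since $m\ge1$ and $\Lambda/D\ge(d-1)/(2d)\ge3/7$,

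$$Q(y)\ge\frac{m\Lambda}D\Big(\frac43-\frac{2(k^2-1)}{d-2}\Big)\ge\frac17.$$

**(c)** Let $n_k=\dim\mathcal H_k$. Take an isotropic Gaussian $Y\in\mathcal H_k$ with $\mathbb E\|Y\|^2=1$, and regard (6) as a quartic form.

At each point, $Y$ and its $d-1$ tangential derivatives are independent Gaussians, of variances $1$ and $\Lambda/(d-1)$ respectively. Hence

$$\mathbb EQ(Y)=\frac{4(\Lambda+3)}D-\frac{6\Lambda(D-4)}{(d-2)D^2}\Big(\frac\Lambda{d-1}-1\Big).$$

This tends to $4-6\alpha(1+\alpha)$ when $k/d\to\alpha>0$, and to $4k/(k+1)$ when $k$ is fixed.

It remains to prove concentration. The number $Q(Y)$ is a spatial average of a function of $(Y(x),\nabla Y(x))$ whose variance is polynomial in $d$. Let $P_x$ be the rank-$d$ projection in $\mathcal H_k$ onto these value and derivative functionals. Irreducibility gives $\mathbb E_xP_x=(d/n_k)I$. Hence

$$\mathbb E_{x,x'}\|P_xP_{x'}\|_{\rm HS}^2=d^2/n_k.$$

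Gebelein's inequality (Janson, 1997) states that square-integrable functions of $P_xY$ and $P_{x'}Y$ have correlation at most $\|P_xP_{x'}\|$. Thus $\operatorname{Var}Q(Y)\le d^{C}n_k^{-1/2}$. This tends to zero, because $n_k$ grows exponentially in $d$. Finally, $Y/\|Y\|$ is uniform and $\|Y\|\to1$ in probability.

**(d)** This part uses the early phase of training from small initialization, first described by Maennel et al. (2018). Use the time $\tau=\varepsilon t$ and put $M=\mathbb E|\theta|^2$. On bounded intervals of $\tau$, we have $\|f\|\le CM/\varepsilon\to0$. The velocity therefore tends to $\nabla F$.

Since $\theta\cdot\nabla F=2F$, Cauchy–Schwarz shows that $F/|\theta|^2$ is nondecreasing along the limiting flow. For $0<b<\|y\|_\infty/\sqrt D$, the open cone $\{2F>b|\theta|^2\}$ is nonempty, invariant and disjoint from $w=0$. On this cone $|\theta|^2$ grows at least as fast as $e^{2b\tau}$. By Fatou's lemma,

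$$\liminf_{\varepsilon\to\infty}M(\tau)\ge c\,e^{2b\tau},$$

with $c>0$ independent of $\tau$.

On the other hand,

$$\frac{dM}{d\tau}\le2\sqrt{M\langle y,Ky\rangle}+o(1)M.$$

Taking $\tau$ large and then increasing $b$, we conclude that

$$\liminf_{\varepsilon\to\infty}\ \sup_t\frac{\langle y,K_ty\rangle}{M}\ge\frac{\|y\|_\infty^2}D.$$

In unscaled units, $\|\mathsf K_\theta\|_{\rm HS}\le|\theta|^2/\sqrt d$ and $\|K_0\|_{\rm HS}\ge1/(2\pi)$. Bernstein's inequality on great circles gives $|\nabla y|\le k\|y\|_\infty$, so $\|y\|_\infty^2\ge\Lambda/k^2$. The limit in (d) is therefore at least

$$\frac{\sqrt d\,\Lambda}{2\pi k^2D}\ge\frac{\sqrt d}{15k^2}.\qquad\square$$

### C.3 Proof of Theorem 4

By (17), the corrections to the two subkernel norms cancel in $\mathcal S_t$ at order $\varepsilon^2$. The first term of (1) is shared by all heads and also cancels. Thus

$$\Sigma=\mathbb E_\pi[\mathcal NF\,L\Phi],\qquad\Phi=D^{-1}(a_1^2-a_2^2)H,\qquad H=H_1-H_2.$$

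We have

$$D^{3/2}L\Phi=2r(a_1y_1-a_2y_2)H+\frac{a_1^2-a_2^2}r\sum_ca_c\nabla y_c\cdot\nabla H.$$

Multiply by (16) and average. The other heads drop out. With $P=y_1^2-y_2^2$,

$$D^2\Sigma=2D\,\mathbb E[PH]+\frac{D-4}{d-2}\,\mathbb E[\nabla P\cdot\nabla H].$$

Decompose $P=\sum_jP_j$ over the degrees $j=0,2,\dots,2k$, and put $\Lambda_j=j(j+d-2)$. As in the proof of Lemma 1, $H=\sum_jh_jP_j$ with $h_j=1+\Lambda-\Lambda_j/2$. Therefore

$$\Sigma=\frac1{D^2}\sum_jh_j\Big(2D+\frac{D-4}{d-2}\Lambda_j\Big)\|P_j\|^2,\qquad\mathcal V=\frac1{d^2}\sum_jh_j^2\|P_j\|^2.$$

Fix $k$ and let $d$ be large. For $j<2k$, both $h_j$ and the bracket are positive and of order $d$, as is $D$. The corresponding terms of $\Sigma$ and $\mathcal V$ are therefore comparable.

For $j=2k$ we have $h_{2k}=1-k^2\le0$, and hypercontractivity gives $\|P\|\le C_k$. This term contributes a number in $[-C_k/d,0]$ to $\Sigma$ and $O(d^{-2})$ to $\mathcal V$. The two bounds follow. $\square$
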